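\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{conj}[thm]{Conjecture}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\ee}{\mathbf e}

\begin{document}
\title[Moves of degree two for THMC]{Moves of degree two for toric homogeneous Markov chains with frequently observed transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the toric homogeneous Markov chain model for $N$ paths of length $T$ on any number $S$ of states, with or without initial parameters and self-loops. We prove that moves of degree at most two connect every fiber in which the transitions observed at least $20SN$ times form a strongly connected aperiodic graph on the $S$ states. This threshold does not depend on $T$, and it is optimal up to the constant factor. Under hypotheses of the same kind, we show that the semigroup has no holes and that binomials of degree at most two suffice for Gr\"obner reduction. We also give a condition on individual tables, independent of $N$ and $T$, under which any two tables of a fiber are connected by such moves.
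\end{abstract}

\keywords{Markov bases, time homogeneous Markov chains, semigroups, Gr\"obner bases}

\maketitle

\section{Introduction}

Consider a discrete time Markov chain on the states $[S]=\{1,\ldots,S\}$, $S\geq2$, observed at $T\geq3$ consecutive times. The toric homogeneous Markov chain (THMC) model gives the path $w=s_1\cdots s_T$ the probability
\begin{equation}\label{thmc}
p(w)=c\,\gamma_{s_1}\beta_{s_1s_2}\cdots\beta_{s_{T-1}s_T},
\end{equation}
with free nonnegative parameters $\gamma_i,\beta_{ij}$ and a normalizing constant $c$. Haws, Mart\'in del Campo and Yoshida \cite{HMY} distinguish four versions:
\begin{itemize}
\item[\bf(a)] the model \eqref{thmc} itself;
\item[\bf(b)] the model without initial parameters, in which all $\gamma_i$ are equal;
\item[\bf(c)] the model without self-loops, in which all $\beta_{ii}$ vanish;
\item[\bf(d)] the model with both restrictions.
\end{itemize}
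An exact conditional test in the sense of Diaconis and Sturmfels \cite{DS} needs moves that connect all samples of $N$ paths with the observed sufficient statistic. There are exponentially many paths, so one wants moves whose degree and shape do not depend on $T$.

Takemura and Hara found such moves for two states, in Model (a) \cite{TH} and in Model (b) \cite{HT}. For Model (d) and $S\geq 3$, it was conjectured in \cite{HMY} that there is a Markov basis of degree at most $S-1$ and a Gr\"obner basis of degree at most $S$. For $S=3$, that paper also conjectured that the semigroup is normal and that finitely many moves suffice up to shifts. Haws, Mart\'in del Campo, Takemura and Yoshida \cite{HMTY} proved this normality. Nor\'en \cite{Noren} then proved that for $S=3$ quadratic moves interchanging at most twelve transitions suffice. He also exhibited an indispensable move of degree four for $S=T=4$, so the conjectured bound fails on some fibers. For general $S$, a Markov basis is known when $T=3$ \cite{TH}, and Gasbarra et al.\ \cite{GKKKMS} give families of binomials that do not generate the ideal. The uniform degree bounds for flow polytopes \cite{DJ} and for fibers of a fixed matrix \cite{KOT} do not apply, since the transitions of a path must form a \emph{connected} graph.

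We show that the behavior found for three states persists for every $S$, on the fibers that long paths of an ergodic chain produce. For a sufficient statistic $b$, let $G_m(b)$ be the directed graph on $[S]$ whose edges are the transitions observed at least $m$ times. A directed graph on $[S]$ is \emph{primitive} if it is strongly connected and its cycle lengths have greatest common divisor one. The following theorems hold in each of the four models.

\begin{thm}\label{main}
Let $b$ be the sufficient statistic of $N$ paths. If $G_{20SN}(b)$ is primitive, then the fiber of $b$ is connected by moves of degree at most two. Each move can be taken to change the transition counts of a path by at most $7S^2$ in total.
\end{thm}

Nothing is assumed about the remaining transitions, which may be rare or absent. Hence the theorem also covers chains with forbidden transitions, and chains of higher order viewed as chains on blocks of states. The threshold has the correct order in both $S$ and $N$.

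\begin{thm}\label{sharp}
Let $S\geq14$ be a multiple of $7$ and let $N\geq3$. For infinitely many $T$ there is a sufficient statistic $b$ of $N$ paths such that $G_{(S/7-1)N}(b)$ is primitive and moves of degree at most two do not connect the fiber of $b$.
\end{thm}

The semigroups of Models (a) and (b) are in general not normal \cite[Section 4]{HMY}. The next result confines the holes, and the one after it is the Gr\"obner counterpart of Theorem \ref{main}.

\begin{thm}\label{holes}
Let $b$ be an integer vector in the cone of the design matrix, whose transition counts sum to $N(T-1)$ for a positive integer $N$. If $G_{7SN}(b)$ is primitive, then $b$ is the sufficient statistic of $N$ paths.
\end{thm}

\begin{thm}\label{groebner}
For every $S$ there is a constant $M$ such that, for every $T$ and every primitive graph $H$ of allowed transitions on $[S]$, some term order has the following property. If $b$ is the sufficient statistic of $N$ paths and $H\subseteq G_{MN}(b)$, then every element of the fiber of $b$ except the smallest can be decreased by a move of degree at most two.
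\end{thm}

The dependence on $N$ disappears if the hypothesis is placed on the samples themselves. Call a sample \emph{ergodic} if the transitions that occur at least $160S^3$ times within some single path form a primitive graph on $[S]$. The path may depend on the transition.

\begin{thm}\label{ergodic}
For all $N$ and $T$, any two ergodic samples in the same fiber are connected by the moves of Theorem \ref{main}.
\end{thm}

As a consequence, for data from a primitive Markov chain with $T>161S^4$, using only these moves causes an expected error that is exponentially small in $NT$ (Corollary \ref{stat}).

Connectivity under lower bounds on the margins has been studied for other models in \cite{CDY,KRS}. Our proofs borrow three classical devices: the pigeonhole argument for primitive partition identities \cite[Chapter 6]{Sturmfels}, sorting \cite[Chapter 14]{Sturmfels}, and the proof of the Steinitz lemma by Grinberg and Sevast'yanov \cite{GS}. The step particular to paths is Lemma \ref{tree}, which removes the connectedness constraint.

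Section \ref{sec:notation} fixes the notation, and Section \ref{sec:lattice} collects bounds on integer vectors of transitions. Theorem \ref{holes} is proved in Section \ref{sec:semigroup}, Theorems \ref{main} and \ref{ergodic} in Section \ref{sec:fiber}, and Theorem \ref{groebner} in Section \ref{sec:groebner}. Section \ref{sec:examples} contains the proof of Theorem \ref{sharp} and further examples, and Section \ref{sec:open} lists open problems.

\section{Notation}\label{sec:notation}

\subsection{Design matrices}
Put $n=T-1$. Let $E$ be the set of allowed transitions, that is, all pairs $ij$ in Models (a) and (b), and the pairs with $i\neq j$ in Models (c) and (d). The \emph{count vector} $x(w)\in\N^E$ records how often the path $w$ uses each transition. The column $\cA(w)$ of the design matrix is $x(w)$ in Models (b) and (d). It is $(\ee_{s_1},x(w))$ in Models (a) and (c), where $\ee_i\in\Z^S$ is a unit vector. We write $\cC$ for the real cone spanned by the columns.

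\subsection{Sufficient statistics and moves}
A sample, or \emph{table}, is a multiset $W$ of paths, and its sufficient statistic is $b=\cA(W)=\sum_{w\in W}\cA(w)$. The \emph{fiber} of $b$ is the set of tables with this statistic. We identify tables with monomials in variables indexed by paths. A \emph{move of degree at most $d$} replaces at most $d$ paths by as many paths with the same sufficient statistic.

An \emph{exchange} is either a move of degree one, or a move that replaces two paths with count vectors $x,y$ by paths with count vectors $x+z,y-z$, where $\|z\|_1\leq7S^2$. These are the moves of Theorem \ref{main}. The vectors $z$ range over a finite set that does not depend on $T$.

\subsection{State graph}
We regard $x\in\N^E$ as a directed multigraph, the state graph of \cite{HMY}. For $z\in\Z^E$ put
\[
\ell(z)=\sum_{e\in E}z_e,\qquad \partial z=\sum_{ij\in E}z_{ij}(\ee_i-\ee_j).
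\]
We call $\ell(z)$ the \emph{length} of $z$. When $b$ includes initial counts, $b_e$, $\ell(b)$ and $\partial b$ refer to its transition part. By Euler's theorem, $x\in\N^E$ is the count vector of a path from $s$ to $t$ if and only if $\ell(x)=n$, $\partial x=\ee_s-\ee_t$, and the support of $x$ is connected and meets $s$. Here, and when we speak of trees, directions are ignored. We often denote a path by its count vector when its endpoints are understood.

Traverse a simple cycle or a simple open route in $E$, ignoring directions, and put $+1$ on the edges crossed forwards and $-1$ on those crossed backwards. We call the resulting vector a \emph{closed piece} or an \emph{open piece}. A closed piece has at most $S$ nonzero entries, and an open piece has at most $S-1$. A \emph{cycle} is a closed piece without negative entries. A sum of vectors is \emph{conformal} if no cancellation occurs in any coordinate. By the usual decomposition of flows, every $z\in\Z^E$ is a conformal sum of $\frac12\|\partial z\|_1$ open pieces and some closed pieces.

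\section{Integer Lattice}\label{sec:lattice}

All paths must keep the same length. The three lemmas of this section bound the cost of that requirement.

\begin{lem}\label{lists}
Let $K$ be a positive integer.
\begin{enumerate}
\item A list of integers in $[-K,K]$ with sum zero can be ordered so that all partial sums lie in $(-K,K]$. Any term of absolute value less than $K$ may be put first.
\item Such a list splits into sublists with sum zero, each having at most $2K$ terms.
\item Two lists, each of $K$ integers in $[1,K]$, have nonempty sublists with equal sums.
\end{enumerate}
\end{lem}

\begin{proof}
For (1), append a nonnegative term when the current sum is at most zero, and a negative term otherwise.

For (2), suppose there are more than $2K$ terms. In the order just found, two of the first $2K+1$ partial sums agree. Remove the terms between them and use induction.

For (3), start from zero. Add an unused term of the first list when the current sum is at most zero, and subtract an unused term of the second list otherwise. Stop when the required list is exhausted. By then the sum has been $K+1$ times in $(-K,0]$, or $K+1$ times in $(0,K]$. So some value is repeated, and the terms used in between form the two sublists.
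\end{proof}

\begin{lem}\label{blocks}
If $x$ and $y$ are count vectors of paths, then $y-x$ is a conformal sum $z_0+z_1+\cdots+z_k$, where $z_0$ is a sum of at most $4S$ pieces, and each of $z_1,\ldots,z_k$ is a nonzero sum of at most $2S$ closed pieces and has length zero.
\end{lem}

\begin{proof}
Decompose $y-x$ conformally into pieces. At most two are open, and the lengths of the pieces sum to zero. Group the pieces by Lemma \ref{lists}(2), and let $z_0$ be the sum of the groups that contain an open piece.
\end{proof}

\begin{lem}\label{correct}
Let $H\subseteq E$ be primitive on $[S]$. For states $u,v$ and an integer $m$ with $|m|\leq2S$, there is a vector $\varphi$, which is a sum of at most $3S$ pieces supported on $H$, such that $\partial\varphi=\ee_u-\ee_v$ and $\ell(\varphi)=m$. In particular, $\|\varphi\|_\infty\leq3S$ and $\|\varphi\|_1\leq3S^2$.
\end{lem}

\begin{proof}
Let $c$ be a longest cycle of $H$, of length $g\in[2,S]$. Take a simple directed route in $H$ from $u$ to $v$, empty if $u=v$. The cycle lengths of $H$ generate $\Z/g\Z$, so after adding at most $g-1$ cycles the total length is congruent to $m$ modulo $g$. This length is at most $S-1+g(g-1)$. We reach length $m$ by adding or subtracting at most $(3S-1)/g+g-1$ copies of $c$.

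The number of pieces is at most $2g-1+(3S-1)/g$. This function of $g$ is convex, and it is at most $3S$ at $g=2$ and at $g=S$.
\end{proof}

When $u=v$ and $m=0$ we always take $\varphi=0$.

\section{Semigroup}\label{sec:semigroup}

We use the theorem of Baum and Trotter \cite[Theorem 19.4]{Schrijver}: if $P=\{y\geq0: By\leq q\}$ with $B$ totally unimodular and $q$ integral, then every integer point of the dilation $NP$ is a sum of $N$ integer points of $P$.

\begin{proof}[Proof of Theorem \ref{holes}]
Put $H=G_{7SN}(b)$. There are vectors $\sigma,\tau\in\N^S$, each with coordinate sum $N$, such that $\partial b=\sigma-\tau$. In Models (a) and (c), let $\sigma$ be the initial part of $b$; the inequality $\sigma-\partial b\geq0$ holds on every column and hence on $\cC$. In Models (b) and (d), we have $\|\partial b\|_1\leq2N$ because $b\in\cC$, and we add the same multiple of $\ee_1$ to the positive and negative parts of $\partial b$.

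Adjoin a source with an edge to each state and a sink with an edge from each state. Let $P$ be the polyhedron of nonnegative flows of value one that carry at least $7S$ on each edge of $H$. The transition counts of $b$, together with $\sigma$ and $\tau$, form an integer point of $NP$. So these counts equal $y_1+\cdots+y_N$, where $y_i\in\N^E$ is at least $7S$ on $H$ and $\partial y_i=\ee_{s_i}-\ee_{t_i}$, with $\sum_i\ee_{s_i}=\sigma$.

Choose such a decomposition with $\sum_i\ell(y_i)^2$ least. Suppose $\ell(y_i)-\ell(y_j)>2S$. A conformal decomposition of $y_i-y_j$ has at most two open pieces, so it contains a closed piece of length between $1$ and $S$. Transferring this piece from $y_i$ to $y_j$ preserves the conditions above and lowers the sum of squares, a contradiction. Hence $|\ell(y_i)-n|\leq2S$ for all $i$.

By Lemma \ref{lists}(1), we may order the $y_i$ so that the numbers $m_i=\sum_{j\leq i}(n-\ell(y_j))$ satisfy $|m_i|\leq2S$. Lemma \ref{correct} gives vectors $\varphi_i$ with $\partial\varphi_i=0$ and $\ell(\varphi_i)=m_i$, where $\varphi_0=\varphi_N=0$. Put
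\[
x_i=y_i+\varphi_i-\varphi_{i-1}.
\]
Then $x_i$ is nonnegative, is positive on $H$, and has length $n$. So it is the count vector of a path from $s_i$ to $t_i$, and these $N$ paths have sufficient statistic $b$.
\end{proof}

\section{Fiber Structure}\label{sec:fiber}

To prove Theorem \ref{main}, we first put a common spanning tree into all the paths. We then make their count vectors nearly equal, and finally adjust the paths one at a time.

\subsection{A common spanning tree}
In this section $H\subseteq E$ is strongly connected on $[S]$, and $F\subseteq H$ is a fixed spanning tree. A path \emph{contains} $F$ if it uses every edge of $F$.

\begin{lem}\label{tree}
Let $W$ be a table of $N$ paths whose statistic satisfies $b_e\geq2SN$ for all $e\in H$. If some path of $W$ does not contain $F$, then there is an exchange in which one path gains an edge of $F$ and no path loses one. Hence exchanges lead from $W$ to a table all of whose paths contain $F$.
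\end{lem}

\begin{proof}
Decompose the count vector of each path into cycles and at most one open piece. Extend the edges of $F$ used by the path to a spanning tree of its support. For each edge of this tree, mark one piece containing it, and call the unmarked cycles \emph{spare}. After any spare cycles are removed, the support is still connected, has the same states, and has the same edges of $F$.

Call a state \emph{heavy} for a path if it occurs there at least $2S$ times. At most $S-1$ cycles are marked, so a heavy state lies on at least $S$ spare cycles. The same holds for a transition that the path uses at least $2S$ times. Since $H$ has at least $S$ edges, we have $n=\ell(b)/N\geq2S^2$. Thus every path has a heavy state.

Consider the triples $(y,v,e)$ in which $y$ is a path of $W$, the state $v$ is heavy for $y$, and $e\in F$ is not used by $y$. Let $u$ be the endpoint of $e$ nearer to $v$ in the tree $F$. Choose the triple so that the distance from $v$ to $u$ in $F$ is least. By minimality, $y$ uses all edges of $F$ between $v$ and $u$. Hence $y$ visits $u$.

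Since $b_e\geq2SN$, another path $x$ uses $e$ at least $2S$ times, and so $u$ is heavy for $x$. By minimality again, $x$ uses all edges of $F$ between $u$ and $v$. Hence $x$ visits $v$.

Take $S$ spare cycles of $y$ through $v$, and $S$ spare cycles of $x$ through $e$. By Lemma \ref{lists}(3), two nonempty subfamilies have the same total length. Interchange them. The cycles given to $x$ are attached to it at $v$, and those given to $y$ are attached at $u$. So both results are count vectors of paths with the old endpoints. The path $y$ gains $e$, neither path loses an edge of $F$, and at most $2S^2$ transitions are moved.
\end{proof}

\begin{lem}\label{balance}
Suppose that all paths of a table contain $F$. By exchanges that preserve this property and the endpoints of each path, we can reach a table in which any two count vectors differ by at most $4S$ in each coordinate.
\end{lem}

\begin{proof}
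Suppose that $|y_e-x_e|>4S$ for two paths $x,y$. In Lemma \ref{blocks}, some $z=z_j$ with $j\geq1$ then satisfies $0<|z_e|\leq2S$. The vectors $x+z$ and $y-z$ lie coordinatewise between $x$ and $y$. So they are positive on $F$, and they are count vectors of paths with the old endpoints. By conformality,
\[
\|x\|_2^2+\|y\|_2^2-\|x+z\|_2^2-\|y-z\|_2^2=2\langle z,\,y-x-z\rangle>0.
\]
Thus the process ends after finitely many exchanges.
\end{proof}

We call this operation \emph{balancing}. After balancing, every count of every path is within $4S$ of the corresponding average over the table.

\subsection{Primitive graphs}

\begin{proposition}\label{steer}
Consider Model (a) or (c), and let $H$ be primitive. Let $W$ and $W'$ be tables in the same fiber. Suppose that every path of $W$ contains $F$, and that every path of $W'$ uses each edge of $H$ at least $16S$ times. Then $W$ and $W'$ are connected by exchanges.
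\end{proposition}

\begin{proof}
We use induction on the number $N$ of paths. For $N=1$ a move of degree one suffices, so let $N\geq2$, and balance $W$. Choose a path $x'$ of $W'$, from $s$ to $t'$, and a path $x$ of $W$ with the same initial state, from $s$ to $t$. We will turn $x$ into $x'$ while all other paths continue to contain $F$. The induction hypothesis then applies to the remaining $N-1$ paths.

Fix $e\in H$, and let $\mu=(b_e-x_e)/(N-1)$. Since $W$ is balanced, $16SN\leq b_e\leq N\mu+4S$, so $\mu\geq14S$. Therefore
\begin{equation}\label{room}
\min(x_e,x'_e)\geq12S,\qquad b_e-\max(x_e,x'_e)\geq14S(N-1)\qquad(e\in H).
\end{equation}

\emph{Intermediate paths.} The vector $\Delta=x'-x$ has length zero and $\partial\Delta=\ee_t-\ee_{t'}$. Decompose it conformally into pieces. Order them as in Lemma \ref{lists}(1), with the open piece first if there is one. Traverse the pieces in this order, one edge at a time, and let $0=\Delta_0,\Delta_1,\ldots,\Delta_r=\Delta$ be the partial sums. Then $|\ell(\Delta_j)|\leq2S$, and $\partial(\Delta-\Delta_j)$ has the form $\ee_u-\ee_v$. By Lemma \ref{correct}, choose $\varphi_j$ supported on $H$ with
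\[
\partial\varphi_j=\partial(\Delta-\Delta_j),\qquad \ell(\varphi_j)=-\ell(\Delta_j),
\]
and put $x^{(j)}=x+\Delta_j+\varphi_j$.

The vector $x+\Delta_j$ lies between $x$ and $x'$. By \eqref{room}, $x^{(j)}$ is nonnegative and is positive on $H$, so it is the count vector of a path from $s$ to $t'$. Moreover $x^{(r)}=x'$. Put $x^{(-1)}=x$.

\emph{Exchanges.} Suppose that the chosen path is currently $x^{(j-1)}$, where $0\leq j\leq r$, and that the other $N-1$ paths contain $F$. By \eqref{room}, they use each edge of $H$ at least $14S-3S=11S$ times on average. Balance them among themselves. Each of them then uses each edge of $H$ at least $7S$ times.

The vector $z=x^{(j)}-x^{(j-1)}$ satisfies $\|z\|_\infty\leq6S+1<7S$ and $\|z\|_1\leq6S^2+1$. We choose a partner $y$ among the other paths as follows.
\begin{itemize}
\item If $j=0$, then $z=\varphi_0$ is supported on $H$, and $z=0$ if $t=t'$. If $t\neq t'$, let $y$ be a path ending at $t'$. One exists because the sufficient statistic determines the multiset of final states.
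\item If $j\geq1$, then $\partial z=0$, and outside $H$ the vector $z$ has at most one nonzero entry, equal to $\pm1$. If $z_e=1$ for some $e\notin H$, then $x^{(j-1)}_e<x'_e\leq b_e$, and we let $y$ be another path using $e$. Otherwise $y$ is arbitrary.
\end{itemize}
In each case $y-z$ is nonnegative, is positive on $H$, and has length $n$. It is the count vector of a path with the same initial state as $y$. So we may replace $x^{(j-1)},y$ by $x^{(j)},y-z$, and this is an exchange. After step $r$, a move of degree one produces the required word of $W'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $H=G_{20SN}(b)$, and let $W,W'$ be tables in the fiber. By Lemmas \ref{tree} and \ref{balance}, we may assume that all their paths use each edge of $H$ at least $16S$ times. In Models (a) and (c), Proposition \ref{steer} finishes the proof.

In Models (b) and (d), let $\sigma,\sigma'$ count the initial states of $W,W'$, and let $\tau,\tau'$ count the final states. Then $\sigma-\tau=\partial b=\sigma'-\tau'$. If $\sigma\neq\sigma'$, choose $u,v$ with $\sigma_u>\sigma'_u$ and $\sigma_v<\sigma'_v$. Then also $\tau_u>\tau'_u\geq0$.

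Take a path $x$ of $W$ from $u$ to some state $t$. If $t\neq u$, take another path $y$ ending at $u$, and replace $x,y$ by $x+\varphi,y-\varphi$, where Lemma \ref{correct} provides $\varphi$ with $\partial\varphi=\ee_t-\ee_u$ and $\ell(\varphi)=0$. The first path now starts and ends at $u$ and visits every state. Reading it cyclically from $v$ is a move of degree one, and it lowers $\|\sigma-\sigma'\|_1$.

We balance again and repeat until $\sigma=\sigma'$. The two tables then lie in one fiber of Model (a) or (c), and Proposition \ref{steer} applies.
\end{proof}

\subsection{Periodic graphs}
Without aperiodicity, degree two does not always suffice (Example \ref{periodicex}). The degree is nevertheless bounded independently of $T$.

\begin{proposition}\label{periodic}
For every $S$ there is a number $d(S)$ with the following property. If $b$ is the sufficient statistic of $N$ paths and $G_{2SN}(b)$ is strongly connected, then moves of degree at most $d(S)$ connect the fiber of $b$.
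\end{proposition}

\begin{proof}
By Lemma \ref{tree}, we need only connect tables whose paths all contain a spanning tree $F$. Put $L=S!$. Call a multiple of a cycle a \emph{brick} if it has length $L$. Group the spare cycles of a path into bricks as far as possible. What remains has length at most some $B=B(S)$. By the Hilbert basis theorem, we may disregard the finitely many $n<B$.

Return bricks to the remainder until its length is the number $n_0\in[B,B+L)$ congruent to $n$ modulo $L$. Every path is now a \emph{skeleton}, meaning a word with $n_0$ transitions that contains $F$, together with $(n-n_0)/L$ bricks. Conversely, any skeleton with any choice of that many bricks gives a path.

Form a matrix with one column for each skeleton and each brick, recording its contribution to the sufficient statistic. Add two rows counting skeletons and bricks. For fixed $S$ only finitely many such matrices arise, and each has a finite Markov basis. An element of this basis replaces $p$ skeletons and $q$ bricks by equally many, and it can be carried out by changing at most $p+q$ paths. Finally, two tables with the same skeletons and the same bricks are connected by interchanging bricks between pairs of paths and by moves of degree one.
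\end{proof}

\subsection{Ergodic tables}
Put $d=S^2+S-1$. In each model the columns of the design matrix span a space of dimension at most $d$. The next lemma is a one-sided form of the Steinitz lemma, proved by the method of \cite{GS}.

\begin{lem}\label{steinitz}
Any $m\geq d$ paths with sufficient statistic $c$ can be ordered as $w_1,\ldots,w_m$ so that
\[
\frac{j+d}{m}\,c-\sum_{i\leq j}\cA(w_i)\in\cC\qquad(0\leq j\leq m-d).
\]
\end{lem}

\begin{proof}
We choose $w_1,w_2,\ldots$ in turn so that the polytope
\[
\Pi_j=\Bigl\{\alpha\in[0,1]^m:\ \alpha_1=\cdots=\alpha_j=1,\ \ \sum_i\alpha_i\cA(w_i)=\frac{j+d}{m}\,c\Bigr\}
\]
is nonempty, which proves the lemma. The constant vector $d/m$ lies in $\Pi_0$.

Let $j<m-d$. Move a point of $\Pi_j$ towards $(1,\ldots,1)$ until $\sum_i\alpha_i\cA(w_i)=(j+1+d)c/m$. Thus the polytope defined by this equation, by $\alpha\in[0,1]^m$, and by $\alpha_1=\cdots=\alpha_j=1$ is nonempty. A vertex of it has at most $d$ fractional coordinates. Comparing lengths gives $\sum_{i>j}\alpha_i=d+1$, so $\alpha_i=1$ for some $i>j$. Put that path in position $j+1$.
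\end{proof}

\begin{proof}[Proof of Theorem \ref{ergodic}]
Let $W,W'$ be ergodic tables with statistic $b$. If $N\leq4S^2$, Theorem \ref{main} applies directly, so assume $N>4S^2$. Choose subtables $Z\subseteq W$ and $Z'\subseteq W'$, of $S^2$ paths each, such that $G_{160S^3}(\cA(Z))$ and $G_{160S^3}(\cA(Z'))$ are primitive. Order the remaining $m=N-S^2\geq2d$ paths of each table by Lemma \ref{steinitz}, as $w_1,\ldots,w_m$ and $w'_1,\ldots,w'_m$.

For $0\leq j\leq m-2d$, put $k=m-2d-j$ and $\theta=(j+d)/m$, so that $1-\theta=(k+d)/m$. Define
\[
b^{(j)}=b-\sum_{i\leq j}\cA(w'_i)-\sum_{i\leq k}\cA(w_i).
\]
Adding the two relations given by Lemma \ref{steinitz}, we obtain
\[
b^{(j)}-\theta\,\cA(Z')-(1-\theta)\,\cA(Z)\in\cC.
\]
Hence $b^{(j)}$ is an integer point of $\cC$. One of $\theta$ and $1-\theta$ is at least $1/2$, so $G_{80S^3}(b^{(j)})$ is primitive. The length of $b^{(j)}$ is $qn$, where $q=S^2+2d\leq4S^2-1$. By Theorem \ref{holes}, $b^{(j)}$ is the statistic of a table $Q_j$ of $q$ paths. Put
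\[
W_j=Q_j\cup\{w'_1,\ldots,w'_j\}\cup\{w_1,\ldots,w_k\}.
\]

Consecutive members of the sequence $W,W_0,\ldots,W_{m-2d},W'$ agree outside subtables of at most $q+1\leq4S^2$ paths. The common statistic of these subtables is coordinatewise at least some $b^{(j)}$. Since $80S^3=20S\cdot4S^2$, Theorem \ref{main} connects them.
\end{proof}

\begin{cor}\label{stat}
Fix a stochastic matrix whose positive entries form a primitive graph $H\subseteq E$ on $[S]$. Let $W$ consist of $N$ independent paths of this chain, with any initial distribution.
\begin{enumerate}
\item As $T\to\infty$, the probability that exchanges connect the whole fiber of $W$ tends to one, uniformly in $N$.
\item Let $\pi$ be the conditional distribution on the fiber of $W$, and let $\pi_W$ be $\pi$ conditioned on the tables reachable from $W$ by exchanges. There is $\kappa>0$, depending only on the matrix, such that for all $N$ and all $T>161S^4$ the expected total variation distance between $\pi$ and $\pi_W$ is at most $2S^2e^{-\kappa NT}$.
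\end{enumerate}
\end{cor}

\begin{proof}
Fix $e\in H$. From any state, the chain can reach $e$ and go $160S^3$ times around a cycle through $e$ within $161S^4$ steps. The probability of doing so is bounded below by a positive constant. Cut each path into blocks of $161S^4$ steps. For $T>161S^4$, the Markov property shows that a given path uses $e$ fewer than $160S^3$ times with probability at most $e^{-\kappa T}$.

By Markov's inequality, with probability at least $1-2S^2e^{-\kappa T}$ at least half of the paths use every edge of $H$ that often. Theorem \ref{main} then applies, which proves (1).

By independence, $W$ fails to be ergodic with probability at most $S^2e^{-\kappa NT}$. Draw $W'$ from $\pi$. It has the same unconditional distribution as $W$, and the expected distance in (2) is the probability that $W'$ is not reachable from $W$. By Theorem \ref{ergodic}, this requires that $W$ or $W'$ is not ergodic.
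\end{proof}

\section{Gr\"obner Bases}\label{sec:groebner}

\begin{proof}[Proof of Theorem \ref{groebner}]
There are finitely many graphs on $[S]$, so we may fix $H$ and a spanning tree $F\subseteq H$. Below, $C$ denotes constants that depend only on $H$ and the model.

\emph{The term order.} Let $\Lambda\subset\Z^S$ be the lattice of vectors with coordinate sum zero. By Lemma \ref{correct}, the map $x\mapsto(\partial x,\ell(x),(x_e)_{e\notin H})$ sends $\Z^E$ onto $\Lambda\times\Z\times\Z^{E\setminus H}$. Hence there is a linear map $\lambda:\Z^E\to\Z^D$, whose coordinates include all $x_e$ with $e\notin H$, such that
\[
(\partial,\ell,\lambda):\Z^E\longrightarrow\Lambda\times\Z\times\Z^D
\]
is an isomorphism. For a path $w$ from $s$ to $t$, let $u(w)$ list the coordinates of $\lambda(x(w))$, followed by the indicators of $s\geq i$ and of $t\geq i$ for $i\in[S]$. In Models (b) and (d), we use $s=t=0$ here when $w$ is closed. In every model, $u(w)$ and $\cA(w)$ determine each other.

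Compare tables first by size. Then compare them lexicographically by the sums, over their paths, of the following weights:
\begin{enumerate}
\item the number of edges of $F$ that $w$ does not use;
\item in Models (b) and (d) only, the indicator that $w$ is not closed;
\item $\|u(w)\|_2^2$;
\item minus the square of the coordinate sum of $u(w)$.
\end{enumerate}
Break ties by any term order. The result is a term order. Let $W$ be a table in the fiber that no move of degree at most two decreases. It suffices to show that $b$ determines $W$ when $M$ is large.

\emph{The paths of $W$ are close to each other.} By Lemma \ref{tree} and weight (1), they all contain $F$. For two of them, $x$ and $y$, write $\Delta=y-x=z_0+\cdots+z_k$ as in Lemma \ref{blocks}. For $j\geq1$, passing to $x+z_j,y-z_j$ is a move that preserves (1) and (2). It cannot lower (3), so
\[
\langle\lambda z_j,\lambda\Delta\rangle\leq\|\lambda z_j\|_2^2\leq C.
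\]
Since $z_0$ is bounded and $k\leq\|\Delta\|_1$, summation gives $\|\lambda\Delta\|_2^2\leq C\|\Delta\|_1+C\|\lambda\Delta\|_2$. Also $\|\Delta\|_1\leq C(1+\|\lambda\Delta\|_2)$, because $\partial\Delta$ is bounded and $\ell(\Delta)=0$. It follows that $\|\Delta\|_1\leq C$.

Every path of $W$ therefore uses each edge of $H$ at least $M-C$ times. The vectors constructed in the rest of the proof have length $n$, are nonnegative outside $H$, and lie within bounded distance of a path of $W$. For large $M$ they are positive on $H$, so they are count vectors of paths containing $F$.

\emph{The sum of the vectors $u(w)$ is determined by $b$.} This is clear in Models (a) and (c). In Models (b) and (d), suppose that two paths that are not closed run from $s$ to $v$ and from $v$ to $t$. Keeping their values of $\lambda$, replace them by a path from $s$ to $t$ and a closed path. This lowers (2), which is impossible. So the initial and final states of the paths that are not closed form disjoint sets. They are counted by the positive and negative parts of $\partial b$, and the claim follows.

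\emph{Sorting.} Take two paths with vectors $u,u'$ and endpoint labels $(s,t)$, $(s',t')$. The coordinatewise roundings $\lfloor(u+u')/2\rfloor$ and $\lceil(u+u')/2\rceil$ are the vectors of two paths with labels
\[
(\min(s,s'),\min(t,t'))\quad\text{and}\quad(\max(s,s'),\max(t,t')).
\]
Replacing the old pair by the new pair is a move. It preserves (1), and it preserves (2) by the preceding paragraph. It lowers (3) unless $\|u-u'\|_\infty\leq1$. In that case it preserves (3), and it lowers (4) unless $u$ and $u'$ are coordinatewise comparable.

Thus the vectors $u(w)$, $w\in W$, form a chain in which each coordinate varies by at most one. If their sum is $U$, the $j$th smallest has coordinates $\lfloor(U_a+j-1)/N\rfloor$. So $b$ determines the columns of the paths of $W$. Each path is the smallest word with its column, since no move of degree one decreases $W$. Hence $b$ determines $W$.
\end{proof}

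\section{Examples}\label{sec:examples}

\begin{proof}[Proof of Theorem \ref{sharp}]
Write $S=7h$ with $h\geq2$, and identify the states with $\Z/S\Z$. We use three kinds of transitions, none of them a self-loop:
\begin{itemize}
\item the \emph{steps} $v\to v+1$;
\item the \emph{skip} $0\to2$;
\item the \emph{jumps} $0\to1+gh$, of size $g\in\{3,4,5\}$.
\end{itemize}
Let $n$ be large with $n\not\equiv1\pmod h$. For $i,j\in\{1,2,3\}$, say that a path on these transitions has \emph{type} $(i,j)$ if it runs from $-ih$ to $jh+n+h-1$. A path that starts at $-ih$, with $k$ skips and jumps of sizes $g_1,\ldots,g_r$, has type $(i,j)$ exactly when
\begin{equation}\label{cong}
k+h(g_1+\cdots+g_r)\equiv h-1+h(i+j)\pmod{7h}.
\end{equation}

For $i+j\in\{3,4,5\}$, choose a path $w_{ij}$ of type $(i,j)$ with $h-1$ skips and a single jump, of size $i+j$. Add $N-3$ copies of $w_{12}$ to each of
\[
\{w_{12},w_{23},w_{31}\}\quad\text{and}\quad\{w_{21},w_{32},w_{13}\},
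\]
and call the resulting tables $W$ and $W'$. They have the same initial states, final states, skips and jumps. The difference of their transition counts is therefore a multiple of the cycle of steps. It has length zero, so it vanishes, and the two tables have a common statistic $b$. For large $n$, the graph $G_{(h-1)N}(b)$ contains all steps and the skip. It has cycles of lengths $S$ and $S-1$, so it is primitive.

Consider any table in the fiber of $b$. Since $n\not\equiv1\pmod h$, the initial and final states of $W$ form disjoint sets, so $\partial b$ determines them in all four models. Hence every path of the table has a type. By \eqref{cong}, every path has at least $h-1$ skips, and so exactly $h-1$. Since $i+j\not\equiv0\pmod7$, every path has a jump. There are $N$ jumps in all, so each path has exactly one, and its size is $i+j$.

A move of degree at most two can change the multiset of types only by turning $(i,j),(i',j')$ into $(i,j'),(i',j)$. It preserves the jumps, so $\{i+j,\,i'+j'\}=\{i+j',\,i'+j\}$. This forces $i=i'$ or $j=j'$. Thus the multiset of types is invariant under such moves, and it distinguishes $W$ from $W'$.
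\end{proof}

\begin{ex}\label{periodicex}
In the construction above, omit the skips, let the final states be $jh+n$, and take $n\not\equiv0\pmod h$. The same argument shows that moves of degree at most two do not connect the fiber. Here every edge of the cycle of steps occurs about $NT/S$ times. So aperiodicity cannot be dropped from Theorem \ref{main}, even if $20S$ is replaced by any larger function of $S$.
\end{ex}

\begin{ex}
The hypothesis of Proposition \ref{periodic} cannot be dropped either. In Model (b) with $S=4$, the only paths on the transitions $11,22,13,23,34$ are $i^T$, $i^{T-1}3$ and $i^{T-2}34$ for $i=1,2$, where exponents denote repeated states. Comparing the five transition counts shows that every integer relation among their columns is a multiple of
\[
x(1^T)+n\,x(1^{T-2}34)+n\,x(2^{T-1}3)=x(2^T)+n\,x(2^{T-2}34)+n\,x(1^{T-1}3).
\]
The fiber of this vector therefore needs a move of degree $2T-1$.
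\end{ex}

\section{Conclusions and Open Problems}\label{sec:open}

For any number of states, holes of the semigroup and the need for moves of degree above two are confined to statistics whose frequent transitions fail to form a primitive graph. The hypothesis of Theorem \ref{main} forces $T>20S^2$, so the theorem says nothing about short paths. We also prove no bound on the mixing time of the resulting sampler.

The best constant in Theorem \ref{main} lies between $1/7$ and $20$. We do not know whether $M$ in Theorem \ref{groebner} can be taken linear in $S$. The example behind Theorem \ref{sharp} has a sparse state graph with long cycles, and we expect the factor $S$ to be unnecessary when all transitions are frequent.

\begin{conj}
There is an absolute constant $C$ such that, in each of the four models and for all $S$, $T$ and $N$, moves of degree at most two connect every fiber in which each allowed transition occurs at least $CN$ times.
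\end{conj}

\begin{thebibliography}{99}

\bibitem{CDY}
Y.~Chen, I.~H. Dinwoodie, and R.~Yoshida.
Markov chains, quotient ideals and connectivity with positive margins.
In \emph{Algebraic and Geometric Methods in Statistics}. Cambridge University Press, 2010.

\bibitem{DS}
P.~Diaconis and B.~Sturmfels.
Algebraic algorithms for sampling from conditional distributions.
\emph{Ann. Statist.}, 26(1):363--397, 1998.

\bibitem{DJ}
M.~Domokos and D.~Jo\'o.
On the equations and classification of toric quiver varieties.
arXiv:1402.5096, 2014.

\bibitem{GKKKMS}
D.~Gasbarra, K.~Kubjas, S.~Kulathinal, N.~Kushnerchuk, F.~Mohammadi, and E.~Sebag.
Discrete-time, discrete-state multistate Markov models from the perspective of algebraic statistics.
arXiv:2602.09619, 2026.

\bibitem{GS}
V.~S. Grinberg and S.~V. Sevast'yanov.
Value of the Steinitz constant.
\emph{Funct. Anal. Appl.}, 14:125--126, 1980.

\bibitem{HT}
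H.~Hara and A.~Takemura.
A Markov basis for two-state toric homogeneous Markov chain model without initial parameters.
\emph{J. Japan Statist. Soc.}, 41, 2011. arXiv:1005.1717.

\bibitem{HMTY}
D.~Haws, A.~Mart\'in del Campo, A.~Takemura, and R.~Yoshida.
Markov degree of the three-state toric homogeneous Markov chain model.
\emph{Beitr. Algebra Geom.}, 55(1):161--188, 2014.

\bibitem{HMY}
D.~Haws, A.~Mart\'in del Campo, and R.~Yoshida.
Degree bounds for a minimal Markov basis for the three-state toric homogeneous Markov chain model.
arXiv:1108.0481, 2011.

\bibitem{KRS}
T.~Kahle, J.~Rauh, and S.~Sullivant.
Positive margins and primary decomposition.
\emph{J. Commut. Algebra}, 6(2):173--208, 2014.

\bibitem{KOT}
T.~Koyama, M.~Ogawa, and A.~Takemura.
Markov degree of configurations defined by fibers of a configuration.
arXiv:1405.2676, 2014.

\bibitem{Noren}
P.~Nor\'en.
The three-state toric homogeneous Markov chain model has Markov degree two.
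\emph{J. Symbolic Comput.}, 68:285--296, 2015.

\bibitem{Schrijver}
A.~Schrijver.
\emph{Theory of Linear and Integer Programming}.
John Wiley \& Sons, 1986.

\bibitem{Sturmfels}
B.~Sturmfels.
\emph{Gr\"obner Bases and Convex Polytopes}.
University Lecture Series 8. American Mathematical Society, 1996.

\bibitem{TH}
A.~Takemura and H.~Hara.
Markov chain Monte Carlo test of toric homogeneous Markov chains.
arXiv:1004.3599, 2010.

\end{thebibliography}

\end{document}
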